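# LOCALLY ORDERED COUNTEREXAMPLES: SIX HYPOTHESES SUFFICE FOR DETERMINISTIC LEARNING, FIVE DO NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much order structure a counterexample generator needs before a proper equivalence-query learner can do without randomness. Call a generator *$k$-local* if, on every $k$ hypotheses, it agrees with some mixture of total orders. Symmetry is exactly 2-locality, and order mixtures are $k$-local for every $k$. With a fixed target, a deterministic bound in the Littlestone dimension $d$ alone exists if and only if $k\ge6$, and then $14d+1$ expected queries suffice. For $k=3,4,5$, the worst-case cost on $n$ singletons is $\Theta(\log\log n/\log\log\log n)$. From $k=3$ on, the cost of determinism is only additive: every class of $n$ concepts can be learned deterministically with $2d+(\log\log n)^{1+o(1)}$ expected queries. The coefficient 2 is optimal even for randomized learners, and an additive $\Omega(\log\log n)$ is necessary for $k\le5$. The learner extracts random bits from the teacher and spends them on finding queries that yield bits faster. Under target reselection the threshold is $k=3$, where the worst-case cost drops from $\Theta(n)$ to $\Theta(\sqrt n)$.

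## 1 INTRODUCTION

In learning from equivalence queries (Angluin, 1988), each wrong hypothesis is answered by a counterexample, and the rule that selects it governs the cost of learning. Braverman et al. (2026) showed that a randomized proper learner needs at most $2d+1$ expected queries if this rule is *symmetric* in the query and the target. They asked whether a deterministic learner can do as well.

The paper *Randomization Is Necessary for Learning from Symmetric Equivalence Queries* (Anonymous, 2026), cited below as [RN], shows that it cannot. On $n$ singletons, symmetric generators can force $\Theta(\log n)$ queries with a fixed target and $\Theta(n)$ under target reselection. For *order mixtures*, which return the first disagreement in a freshly drawn order, the reselection cost falls to $\Theta(\sqrt n)$. Their fixed-target cost is left open there.

These two families are the ends of one scale. A generator is symmetric precisely when it looks like an order mixture on every *two* hypotheses. We therefore ask:

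> On how many hypotheses at a time must a generator look like an order mixture before randomization stops being necessary?

With a fixed target, the answer is six (Theorems 3.1 and 4.1).

**Local versus global.** A $k$-local generator may need a different order distribution for each set of $k$ hypotheses. There need not be any random order behind its answers, so a learner can use only inequalities among a few response probabilities.

### 1.1 A LOCALITY DIAGRAM AND OUR CONTRIBUTIONS

Write $n=|\mathcal H|$, $d=\mathrm{Ldim}(\mathcal H)$, and $\lambda=\max\{16,\ln\ln n\}$. Let $C_n$ be the class of $n$ singletons.

Table 1: Worst-case deterministic cost against known $k$-local generators. The first row is from [RN], as is the $\Omega(\sqrt n)$ bound. Randomized learners need at most $2d+1$ queries in every cell.

| Locality | Fixed target, $C_n$ | Fixed target, upper bound for all classes | Reselection, $n$ concepts |
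|---|---|---|---|
| $k=2$ | $(1+o(1))\log_2n$ | $2\log_2n+O(1)$ | $\Theta(n)$ |
| $k=3,4,5$ | $\Theta(\lambda/\ln\lambda)$ | $2d+O(\lambda\ln\ln\lambda)$ | $\Theta(\sqrt n)$ |
| $k\ge6$ | $\Theta(1)$ | $\min\{14d+1,\ 2d+O(\lambda\ln\ln\lambda)\}$ | $\Theta(\sqrt n)$ |

**The threshold is six (Sections 3 and 4).** Against a 6-local generator, alternating between two suitable queries lowers the dimension in constant expected time. This answers Problem O-F of [RN] under a much weaker assumption than the one posed. Against 5-local generators no dimension-only bound exists, and we determine the singleton cost within a factor $2+o(1)$.

**Determinism has an additive cost (Section 5).** Below the threshold, the singleton cost is not paid once per unit of dimension. A deterministic learner matches the randomized bound up to an additive $O(\lambda\ln\ln\lambda)$, and $\Omega(\lambda)$ is necessary. To our knowledge, the optimal coefficient 2 is new for deterministic learners even against order mixtures.

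**Under reselection the threshold is three (Section 6).** The $O(\sqrt n)$ bound of [RN] extends from singletons to all classes, and from order mixtures to all 3-local generators.

Short proofs appear in the main text. Appendices A–C contain the others in full.

## 2 MODEL AND CONVENTIONS

### 2.1 Protocols

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, with $\mathcal X,\mathcal Y$ finite and $n\ge2$. A query may be any $h\in\mathcal H$, including one already refuted. It is accepted if it equals the target $c$. Otherwise the learner receives $(x,c(x))$, where $x\sim G(\cdot\mid h,c)$ is a point of disagreement. The generator $G$ is known and history-invariant, and its draws are independent across rounds.

The query count $Q$ includes the accepted query. Following [RN], $D^{\rm fix}(\mathcal H,G)$ is the optimal worst-case value of $\mathbb EQ$ for deterministic learners and a fixed target. In $D^{\rm res}(\mathcal H,G)$, the environment may choose before each round any target consistent with the labels returned so far.

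### 2.2 Local order mixtures

**Definition 2.1.** A generator $G$ is *$k$-local* if every $S\subseteq\mathcal H$ with $|S|\le k$ has a distribution $\mu_S$ on total orders of $\mathcal X$ with the following property. For all distinct $h,c\in S$, the first disagreement of $h$ and $c$ under $\pi\sim\mu_S$ has law $G(\cdot\mid h,c)$.

A 2-local generator is symmetric. Conversely, a symmetric generator is 2-local: draw the counterexample and put it first. The $n$-local generators are exactly the order mixtures.

### 2.3 Progress matrices

A *comparison matrix* on a finite set $V$ is a map $q:V^2\to[0,1]$ with $q(a,b)+q(b,a)=1$. In particular, $q(a,a)=1/2$. It is *triangular* if
$$q(a,c)\le q(a,b)+q(b,c)\qquad\text{for all }a,b,c.$$
By the minimax theorem, every comparison matrix has a *maximal lottery*: a distribution $p$ with $\mathbb E_{a\sim p}\,q(a,c)\ge1/2$ for all $c$. Lists of elements may contain repetitions.

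Our learners keep a *working set* $V\subseteq\mathcal H$ containing the target, initially $\mathcal H$. Put $V_{x,y}=\{g\in V:g(x)=y\}$ and $\mathrm{Ldim}(\varnothing)=-1$. At each $x$, order the labels so that one maximizing $\mathrm{Ldim}(V_{x,y})$ comes first.

A query $h\in V$ is a *success* if it is accepted, or if $h(x)$ precedes $c(x)$ at the returned point $x$. The learner observes this event. For distinct $h,c\in V$, let $q_V(h,c)$ be its probability, and set $q_V(c,c)=1/2$. For symmetric $G$, this is a comparison matrix.

**Lemma 2.2 (Progress and local rankings).**

1. *A success without acceptance has $\mathrm{Ldim}(V_{x,c(x)})<\mathrm{Ldim}(V)$.*
2. *If $G$ is $k$-local and $h_1,\dots,h_k\in V$, some random ranking of $1,\dots,k$ puts $i$ before $j$ with probability $q_V(h_i,h_j)$, for all $i\ne j$. In particular, $q_V$ is triangular when $k\ge3$. This part holds for any choice of label orders.*

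*Proof.* In part 1, $c(x)$ is not the first label. If its section had full dimension, so would the section of the first label. Then $V$ would shatter a deeper tree rooted at $x$.

For part 2, draw $\pi\sim\mu_{\{h_1,\dots,h_k\}}$. Rank the hypotheses lexicographically along $\pi$ using the label orders, and rank equal hypotheses uniformly at random. Distinct hypotheses are compared at their first disagreement, which has law $G$. Finally, if 1 precedes 3, then 1 precedes 2 or 2 precedes 3. □

**Lemma 2.3 (Repeating a list).** *Suppose every nonempty $V\subseteq\mathcal H$ has a list $h_1,\dots,h_t\in V$ with $\frac1t\sum_iq_V(h_i,c)\ge\varepsilon$ for all $c\in V$. Then $D^{\rm fix}(\mathcal H,G)\le d(t+1/\varepsilon)+1$.*

*Proof.* Cycle through the list until a success, then replace $V$ by $V_{x,c(x)}$. A pass fails with probability at most $e^{-t\varepsilon}\le1/(1+t\varepsilon)$. A success therefore costs at most $t+1/\varepsilon$ expected queries. After at most $d$ successes, one concept remains. □

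## 3 SIX HYPOTHESES SUFFICE

**Theorem 3.1 (Dimension-only deterministic learning).** *If $G$ is 6-local, then $D^{\rm fix}(\mathcal H,G)\le14d+1$. Under reselection, a learner that tosses one fair coin per round needs at most $12d+1$ expected queries.*

The proof uses one consequence of 6-locality, the classical three-fence inequality (Grötschel et al., 1985).

**Lemma 3.2 (Fence).** *If $G$ is 6-local, then all $a_1,a_2,a_3,b_1,b_2,b_3\in V$ satisfy*
$$\sum_iq_V(a_i,b_i)\le1+\sum_{i\ne j}q_V(a_j,b_i).$$

*Proof.* By Lemma 2.2, it is enough to check one ranking of the six symbols. Suppose $a_i$ precedes $b_i$ for exactly $r$ indices. For any two such indices $i,j$, the earlier of $a_i,a_j$ precedes both $b_i$ and $b_j$. The right side is thus at least $1+\binom r2\ge r$. □

**Lemma 3.3 (A blocking pair).** *If $G$ is 6-local, there are $a,a'\in V$ with $q_V(a,c)+q_V(a',c)\ge1/6$ for every $c\in V$.*

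*Proof.* For each pair $a,a'$, let $\beta(a,a')$ minimize $q_V(a,\cdot)+q_V(a',\cdot)$. Let $\sigma$ be the largest of these minima. Draw $a_1,a_2,a_3$ independently from a maximal lottery, and put
$$b_1=\beta(a_2,a_3),\qquad b_2=\beta(a_1,a_3),\qquad b_3=\beta(a_1,a_2).$$
Each $b_i$ is independent of $a_i$, so $\mathbb E\,q_V(a_i,b_i)\ge1/2$. Taking expectations in Lemma 3.2 gives $3/2\le1+3\sigma$. □

*Proof of Theorem 3.1.* Apply Lemma 2.3 with $t=2$ and $\varepsilon=1/12$. Under reselection, query $a$ or $a'$ according to the coin. Every legal target lies in $V$, so each round succeeds with conditional probability at least $1/12$. □

## 4 FIVE HYPOTHESES: A DOUBLY LOGARITHMIC THEORY

**Theorem 4.1 (The intermediate regime).** *For $k\in\{3,4,5\}$, as $n\to\infty$,*
$$(1-o(1))\frac{\ln\ln n}{\ln\ln\ln n}\ \le\ \sup_{G\ k\text{-local}}D^{\rm fix}(C_n,G)\ \le\ (2+o(1))\frac{\ln\ln n}{\ln\ln\ln n}.$$

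The two bounds rest on the following lemmas.

**Lemma 4.2 (Short lists).** *Let $q$ be triangular on at most $n$ elements. Let $t,j$ be positive integers and $0<\eta<1/2$, with $t^j>\ln n/(2\eta^2)$. Some list $h_1,\dots,h_t$ satisfies $\frac1t\sum_iq(h_i,c)\ge(1/2-\eta)/j$ for every $c$.*

**Lemma 4.3 (Hard triangular matrices).** *Let $t,\ell\ge2$ and $m\ge2^{2(\ell+1)t^\ell}$ be integers. There is a triangular matrix $q$ on $[m]$ such that every set $S$ of at most $t$ elements has some $c\notin S$ with $q(a,c)\le1/\ell$ for all $a\in S$.*

*Proof idea.* If every short list has a target that evades it, these targets can be grouped and evaded in turn. The triangle inequality adds up the losses. After $j$ levels, one target evades a large sample from a maximal lottery, which is impossible.

For the lower bound, take a digraph with no short cycles in which every $t$ vertices have a common out-neighbor, and complete it to a triangular matrix. The resulting generator is 5-local, because triangle inequalities characterize order mixtures on five alternatives. See Appendix A.

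## 5 DETERMINISM HAS AN ADDITIVE COST

On general classes, Lemmas 2.3 and 4.2 give $O(d\lambda/\ln\lambda)$ queries. The two parameters can in fact be separated.

**Theorem 5.1 (Additive derandomization).** *For every finite class and every 3-local generator,*
$$D^{\rm fix}(\mathcal H,G)\le2d+O(\lambda\ln\ln\lambda),$$
*with an absolute implied constant.*

**Theorem 5.2 (Both terms are needed).**

1. *For every $d\ge1$, there is a class of dimension $d$ and size $(36d^2)^d$, with an order mixture, on which every randomized learner needs at least $2d-1$ expected queries for some fixed target.*
2. *For all integers $M\ge d\ge1$, there is a class of dimension $d$ with $\ln\ln|\mathcal H|=O(M^2/d)$, and a 5-local generator, with $D^{\rm fix}\ge M/2$. Hence, for every constant $C>0$ and all large $n$, some 5-local instance with at most $n$ concepts has $D^{\rm fix}\ge Cd+\Omega_C(\ln\ln n)$.*

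The learner of Theorem 5.1 is built around a weighted Borda winner.

**Lemma 5.3 (Borda winners are rarely evaded).** *Let $q$ be triangular, let $w$ be a distribution on $V$, and let $a$ maximize $f(a)=\sum_bw(b)q(a,b)$. For every $\theta\ge0$,*
$$w\{c:q(a,c)\le\theta\}\le2\theta.$$

*Proof.* Call this set $N$, suppose $\alpha=w(N)>0$, and draw $c$ from $w$ conditioned on $N$. By complementarity, the terms with $b\in N$ contribute exactly $\alpha/2$ to $\mathbb Ef(c)$. For the other terms, use $q(c,b)\ge q(a,b)-\theta$. Then
$$f(a)\ge\mathbb Ef(c)\ge\frac\alpha2+\big(f(a)-\alpha\theta\big)-(1-\alpha)\theta=f(a)+\frac\alpha2-\theta.\qquad\square$$

*Proof idea for Theorem 5.1.* A single seed of $O(\lambda)$ random bits is enough to imitate the randomized learner for the whole run. The task is to obtain that seed from the teacher.

In each working set, the learner repeats one Borda winner, its *anchor*. If the anchor succeeds often, no seed is needed. Otherwise, we show that $b$ random bits suffice to find, with constant probability, a query whose success probability is $\Omega(b/\lambda)$ away from both 0 and 1. Repeating that query produces a constant multiple of $b$ new bits in $O(\lambda/\log(2+\lambda/b))$ rounds. Doubling $b$ up to $\Theta(\lambda)$ gives a harmonic sum of order $\lambda\ln\ln\lambda$. A potential argument absorbs the unsuccessful attempts without increasing the coefficient 2.

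Appendix B proves Theorem 5.1, and Appendix C proves Theorem 5.2.

## 6 THE RESELECTION PROTOCOL

**Theorem 6.1 (Three hypotheses give the square root).** *For every class of $n$ concepts and every 3-local generator, $D^{\rm res}(\mathcal H,G)\le10\sqrt n+1$.*

*Proof.* Define $q_V$ with a most frequent label first at each point, so that a success at least halves $V$. Apply Lemma 5.3 with uniform $w$ and $\theta=(2|V|)^{-1/2}$. At most $\sqrt{2|V|}$ concepts $c$ have $q_V(a,c)\le\theta$. Query each once. It is either accepted or ceases to be a legal target.

Now repeat $a$. Each round succeeds with conditional probability at least $\theta$, so this takes at most $\sqrt{2|V|}$ further expected queries. The total is at most $1+\sum_{i\ge0}2\sqrt{2n/2^i}\le10\sqrt n+1$. □

By Theorem 3.1 of [RN], the cyclic order mixture costs $\Omega(\sqrt n)$ on $C_n$, and some symmetric generator costs $(n+3)/2$. Both the rate and the threshold are therefore tight.

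## 7 RELATED WORK

**Equivalence queries.** Lemma 2.2(1) is the standard step of Littlestone (1988). Its combination with a minimax strategy is due to Braverman et al. (2026). Deterministic learners for random counterexamples, a special order mixture, appear in Angluin and Dohrn (2017) and Chase et al. (2023). From [RN] we take the protocols, the lexicographic view of first disagreements, the all-negative branch argument, and the blocking strategy used in Section 6. Lemma 5.3 plays the role of its row lower envelope.

**Elections.** Genuine distributions over rankings have small undominated committees (Charikar et al., 2025a) and small approximately dominating sets (Charikar et al., 2025b; Bourneuf et al., 2025). Colinot and Newman (2026) connect such results to digraph domination. For full order mixtures, Remark 1 of Charikar et al. (2025b) could replace Lemma 3.3, with a better constant. Those results assume global rankings. Our contribution is that consistency on six hypotheses is enough and consistency on five is not.

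**Polytopes and digraphs.** The equivalence of cycle and triangle relaxations used in Lemma 4.3 appears in Newman and Vempala (2001). Anbalagan et al. (2015) proved, through additive number theory, that digraphs of large girth with every small set dominated exist. We need a size bound and include a direct construction as a tool. Lemma 4.2 is an averaged form of the iteration behind the $O(\log\log n)$ radius bound for nonsplit digraphs (Függer et al., 2020). Lemma 5.3 is a weighted relative of the short-cycle bound of Chvátal and Szemerédi (1983).

**Random bits.** Shortening a seed by sampling is due to Newman (1991); see also Althöfer (1994). Extracting fair bits from a coin of unknown bias follows Elias (1972). Neither result says where to find such a coin. The new step in Theorem 5.1 is to locate one for every target, and then to improve it using its own output.

## 8 CONCLUSION

With a fixed target, the worst-case deterministic cost on singletons has three regimes, with transitions at $k=3$ and $k=6$. The first transition makes the cost of determinism additive and roughly doubly logarithmic. The second allows a bound with no dependence on the class size. Under reselection only the first transition occurs.

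Two quantitative gaps remain: a factor 2 in Theorem 4.1, and a factor $\ln\ln\lambda$ in the additive term. Our learners may repeat refuted hypotheses, and we make no claim about their running time. Appendix D lists the resulting questions.

## A DEFERRED PROOFS FOR SECTION 4

*Proof of Lemma 4.2.* Let
$$\varepsilon=\max_{h_1,\dots,h_t}\ \min_c\ \frac1t\sum_iq(h_i,c).$$
We claim that every list of length $t^i$ has some $c$ for which the average of $q(\cdot,c)$ is at most $i\varepsilon$. For $i=1$ this is the definition.

For $i>1$, split the list into $t$ equal parts and obtain $c_1,\dots,c_t$ by induction. Choose $c$ with $\frac1t\sum_rq(c_r,c)\le\varepsilon$. Averaging $q(h,c)\le q(h,c_r)+q(c_r,c)$ over the entries $h$ of part $r$, and then over $r$, proves the claim.

Now sample $t^j$ entries independently from a maximal lottery. By Hoeffding's inequality, the probability that some $c$ has average below $1/2-\eta$ is at most $ne^{-2\eta^2t^j}<1$. Applying the claim to a sample with no such $c$ gives $j\varepsilon\ge1/2-\eta$. □

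*Proof of Lemma 4.3.* We first build a digraph. Take a set $U$ of size $2t^\ell>t+\dots+t^\ell$. The vertices are the tuples $(A_0,\dots,A_\ell)$ of subsets of $U$ with
$$|A_0|=1,\qquad|A_i|\le t^i,\qquad A_0\cap A_i=\varnothing\qquad(1\le i\le\ell).$$
Put an arc $A\to A'$ when $A_i\subseteq A'_{i+1}$ for all $0\le i<\ell$. A closed walk through $A$ of length $j\in[1,\ell]$ would give $A_0\subseteq A_j$. So there is no such walk, and in particular no loop.

Given at most $t$ vertices, let $A'_{i+1}$ be the union of their $i$th sets. Let $A'_0$ consist of one element outside $A'_1\cup\dots\cup A'_\ell$. Then $A'$ is a vertex and a common out-neighbor.

There are at most $2^{(\ell+1)|U|}\le m$ vertices. Pad to exactly $m$ with vertices that have no incoming arcs and copy the outgoing arcs of one original vertex. Both properties persist.

Next give each arc length $1/\ell$ and every other ordered pair of distinct vertices length 1. Every directed cycle of the complete digraph now has length at least 1. Among the nonnegative length functions that are pointwise no larger and keep this property, let $q$ have minimum total length.

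The 2-cycles give $q(a,b)+q(b,a)\ge1$. Suppose the inequality is strict. Both terms are at most 1, so both are positive. By minimality, each of the two arcs lies on a cycle of length exactly 1. Deleting the two arcs from these cycles and joining the remaining paths gives a closed walk of length $2-q(a,b)-q(b,a)<1$. That walk contains a cycle, a contradiction.

Thus $q(a,b)+q(b,a)=1$, and the 3-cycle constraints become the triangle inequalities. Setting $q(a,a)=1/2$ preserves them. Common out-neighbors supply the required elements $c$. □

For a triangular $q$ on $[m]$, define $G_q$ on $C_m$ as follows. On query $\{a\}$ and target $\{c\}$, it returns the positive point $c$ with probability $q(a,c)$, and the negative point $a$ otherwise. We use one published result.

**Fact A.1 (Dridi, 1980).** *For every triangular comparison matrix on at most five elements, there is a random total order with $\Pr[c\prec a]=q(a,c)$ for all $a\ne c$.*

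Placing the other points last shows that $G_q$ is 5-local.

*Proof of Theorem 4.1.* For the upper bound, take
$$\eta=1/\lambda,\qquad t=\lceil\lambda/\ln^2\lambda\rceil,\qquad j=\lceil(\lambda+2\ln\lambda)/\ln t\rceil.$$
Then $t^j\ge\lambda^2\ln n$ and $j=(1+o(1))\lambda/\ln\lambda$. Lemmas 4.2 and 2.3 give at most $t+j/(1/2-\eta)+1=(2+o(1))\lambda/\ln\lambda$ expected queries.

For the lower bound, use Lemma 4.3 with $m=n$ and $t=\lceil\ell\ln\ell\rceil$. Its size condition reads $\ln\ln n\ge(1+o(1))\ell\ln\ell$, so we may take $\ell=(1-o(1))\lambda/\ln\lambda$.

Fix a deterministic learner for $G_q$. Let $S$ contain its first $t$ queries when all answers are negative, and take the target $c$ given by the lemma. Each of these queries is answered negatively with probability at least $1-1/\ell$. Hence
$$\mathbb EQ\ge\sum_{i=0}^{t-1}(1-1/\ell)^i\ge\ell(1-e^{-t/\ell})\ge\ell-1.\qquad\square$$

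## B PROOF OF THE ADDITIVE BOUND

Throughout this appendix, $G$ is 3-local. Put $\Lambda=\lceil12\log_2^2n\rceil$. Let $I\ge1$ be the least integer such that $B=32\cdot2^I$ satisfies $2^B\ge\Lambda^5$. Then $B=O(\lambda)$ and $I=O(\ln\lambda)$. For $0\le i\le I$, define
$$b_i=32\cdot2^i,\qquad\varepsilon_i=2^{i-I}/64.$$
Fix a working set $V$ and write $q=q_V$.

### B.1 One short seed is enough

**Lemma B.1.** *There is a list of $2^B$ deterministic learners whose average expected cost against each $c\in V$ is at most $2\,\mathrm{Ldim}(V)+3$.*

*Proof.* Use Lemmas 4.2 and 2.3 with $j=1$, $\eta=1/4$ and $t=\lfloor8\ln n\rfloor+1$. Since $d\le\log_2n$, they give a deterministic fallback learner of expected cost at most $d(8\ln n+5)+1\le\Lambda$.

Let $d'=\mathrm{Ldim}(V)$. The randomized learner that always draws its query from a maximal lottery of its working set costs at most $2d'+1\le\Lambda$ in expectation. Make it switch to the fallback after $\Lambda^2$ rounds. By Markov's inequality it switches with probability at most $1/\Lambda$, so its expected cost is now at most $2d'+2$.

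Every fixing of its coins is a deterministic learner with expected cost in $[0,2\Lambda^2]$ against each target. Sample $2^B$ fixings independently. For a given target, Hoeffding's inequality bounds the probability that their average cost exceeds $2d'+3$ by $\exp(-2^B/(2\Lambda^4))\le e^{-\Lambda/2}<1/n$. A union bound finishes the proof. □

### B.2 Finding noisy queries

**Lemma B.2.** *For each $i<I$, there is a list $S_i$ of $2^{b_i}$ elements of $V$ such that, for every $c\in V$, at least half of its entries $u$ satisfy $q(u,c)\ge\varepsilon_i$.*

*Proof.* By Lemma 5.3 and the minimax theorem, some distribution $p$ has $p\{u:q(u,c)\le1/16\}\le1/8$ for every $c$. Sample $2^B$ entries from $p$. Since $ne^{-2^B/32}<1$, there is a list $T$ of length $2^B$ such that

$$\text{for every }c,\text{ fewer than a quarter of the entries }u\text{ of }T\text{ have }q(u,c)\le1/16.\tag{1}$$

Write $b=b_i$ and $s=2^b/4$. Say that $c$ *covers* $u$ if $q(u,c)<\varepsilon_i$. Suppose the lemma fails, so that every list of length $2^b$ has more than half its entries covered by one element. This has two consequences.

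(a) *For every distribution $\nu$ supported on at most $s$ elements, one element covers mass more than $1/4$.* Form a list with $\lfloor2^b\nu(u)\rfloor$ copies of each $u$ and at most $s$ filler entries. Some element covers more than $2^{b-1}-s=2^b/4$ of the non-filler entries.

(b) *Every set of $m>s$ elements is covered by at most $2^{-b/2}m$ elements.* Applying (a) repeatedly to the uncovered part covers any set of size at most $s$ with $3b$ elements, because $(3/4)^{3b}s<1$. A set of size $m$ thus needs at most $3b\lceil m/s\rceil\le24bm/2^b\le2^{-b/2}m$ elements, where we use $b\ge32$.

Start with the set of entries of $T$ and apply (b) until at most $s$ elements remain. This takes $j\le2B/b$ steps. Assign each entry of $T$ to a remaining element through a chain of $j$ coverings. Apply (a) to the resulting distribution on the remaining elements.

By the triangle inequality, we obtain one $c$ such that more than a quarter of the entries of $T$ satisfy
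$$q(u,c)<(j+1)\varepsilon_i\le\frac{3B}{b}\,\varepsilon_i=\frac3{64}.$$
This contradicts (1). □

A query that always succeeds yields no random bits, so we also need an upper bound on $q(u,c)$. Choose a distribution $w$ on $V$ with $w\ge\sum_{i<I}2^{i-I}\,\mathrm{Unif}(S_i)$ pointwise. This is possible because the coefficients sum to less than 1. The *anchor* $a$ of $V$ is a Borda winner for $w$, as in Lemma 5.3.

**Lemma B.3.** *Suppose $q(a,c)\le3/4$, and let $i<I$. For at least a quarter of the entries $u$ of $S_i$, one of $q(a,c)$ and $q(u,c)$ lies in $[\varepsilon_i,1-\varepsilon_i]$.*

*Proof.* If $q(a,c)\ge\varepsilon_i$, every entry qualifies. Assume $q(a,c)<\varepsilon_i$. Lemma 5.3 gives
$$w\{u:q(a,u)\le2\varepsilon_i\}\le4\varepsilon_i=2^{i-I}/16.$$
So at most $1/16$ of the entries of $S_i$ lie in this set. All other entries have $1-q(u,c)=q(c,u)\ge q(a,u)-q(a,c)>\varepsilon_i$. By Lemma B.2, at least $1/2-1/16$ of the entries satisfy both bounds. □

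### B.3 Growing a seed

The next routine uses only the success indicators of its queries and leaves $V$ unchanged. In the analysis, we pretend that a query equal to the target, when made inside the routine, returns a fair indicator instead of ending the run. This can only increase the cost. It makes the indicators of any query $u$ independent Bernoulli variables of mean $q(u,c)$.

**Proposition B.4 (Seed routine).** *There is a bound $\Gamma=O(\lambda\ln\ln\lambda)$, with $\Gamma\ge1$ and depending only on $n$, such that each $V$ has a deterministic routine with the following properties.*

1. *It makes at most $\Gamma$ queries and either fails or outputs $B$ bits.*
2. *For every $c\in V$, the output is uniform conditionally on not failing.*
3. *If $q(a,c)\le3/4$, it produces an output with probability at least $1/32$.*

*Proof.* A *token* of level $i$ is a string of $b_i$ bits. For $i<I$, it names an entry $u$ of $S_i$.

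*Trials.* Put $r=I-i+6$, $m=2^r=1/\varepsilon_i$, and $z=\lceil32b_i/r\rceil$. The trial of a level-$i$ token consists of $8z$ batches of $m$ queries to $a$, and $8z$ batches of $m$ queries to $u$.

Suppose a batch has $j$ successes. Let $\rho\in\{0,\dots,\binom mj-1\}$ be the rank of its indicator string among all strings with $j$ ones. If $\rho<m\lfloor\binom mj/m\rfloor$, the batch emits $\rho\bmod m$, written as $r$ bits.

The trial is *fruitful* if at least $z$ batches emit. In that case, its first $32b_i=16b_{i+1}$ emitted bits form 16 tokens of level $i+1$.

Given $j$, the rank $\rho$ is uniform, whatever the success probability. Hence, conditionally on everything before the trial and on its being fruitful, the new tokens are independent and uniform.

*A trial is often fruitful.* Suppose a query has success probability $p\in[1/m,1-1/m]$. Then $p^m+(1-p)^m\le m^{-m}+e^{-1}<1/2$. When $0<j<m$ we have $\binom mj\ge m$, so the batch emits with conditional probability at least $1/2$. Each batch of this query therefore emits with probability at least $1/4$. By Markov's inequality for the waiting time, $8z$ batches contain $z$ emissions with probability at least $1/2$.

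Assume $q(a,c)\le3/4$. By Lemma B.3, the trial of a uniform token is fruitful with probability at least $1/8$.

*The search.* Take all $2^{32}$ tokens of level 0 as roots, in a fixed order. Explore the tokens they generate depth first. Stop at the first token of level $I$ and output it.

Let $p_i$ be the probability that a uniform level-$i$ token leads to an output. Then $p_I=1$, and downward induction gives
$$p_i\ge\tfrac18\big(1-(1-p_{i+1})^{16}\big)\ge\tfrac18\big(1-(15/16)^{16}\big)\ge\tfrac1{16}.$$
Some root does at least as well as a uniform one. The search therefore produces an output with probability at least $1/16$.

*The cost.* For $1\le i<I$, the search finishes the subtree of one level-$i$ token before reading the next. Unread tokens remain independent and uniform given all tokens read and all fruitfulness outcomes so far. Each level-$i$ token thus ends the search with conditional probability at least $1/16$. So there are at most 16 expected trials at level $i$, and at most $2^{32}$ at level 0.

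Since $b_im=64B$ and $m=2B\cdot2^{-i}$, a level-$i$ trial costs
$$16zm=O\!\left(\frac B{I-i+6}+B2^{-i}\right)$$
queries. Summing over the levels bounds the expected cost by some $\Gamma_0=O(B\ln(I+1))$, with $\Gamma_0\ge1$.

Set $\Gamma=32\Gamma_0$. The routine fails if the search is exhausted, or if the next trial would exceed $\Gamma$ queries in total. This gives property 1 for every target. By Markov's inequality, an output is still produced with probability at least $1/16-1/32$, which is property 3. The budget rule does not look at the output bits, so property 2 also holds. □

### B.4 The learner

*Proof of Theorem 5.1.* Let $K$ be the least integer with $4^K\ge4\Gamma$, so that $4^K\le16\Gamma$. If $|V|=1$, the learner queries the remaining concept. Otherwise it makes an *attempt*:

1. Query the anchor of $V$ up to $K$ times. At the first success, replace $V$ by $V_{x,c(x)}$ and end the attempt.
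2. If all $K$ queries fail, run the seed routine. If it outputs a seed, hand over permanently to the corresponding learner of Lemma B.1 for $V$.

Attempts are repeated until acceptance, handover, or $|V|=1$.

Before handover, use the potential $\Phi=2\,\mathrm{Ldim}(V)+3+544\Gamma$. At acceptance it becomes 0. At handover it becomes $2\,\mathrm{Ldim}(V)+3$, which bounds the remaining expected cost because the seed is uniform. It also bounds the remaining cost when $|V|=1$.

Condition on the history before an attempt. Let $p$ be the anchor's success probability and put $f=(1-p)^K$. Step 1 has expected cost $E\le K$, with $E=(1-f)/p$ when $p>0$. The whole attempt has expected cost at most $E+f\Gamma$.

The expected decrease of $\Phi$ is at least $2(1-f)$. If $p\le3/4$, handover contributes a further $544\Gamma f/32=17f\Gamma$ or more. There are three cases.

- If $p>3/4$, then $f\le f\Gamma\le1/4$. The cost is at most $\frac43(1-f)+\frac14\le2(1-f)$.
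- If $1/2\le p\le3/4$, the cost is at most $2(1-f)+f\Gamma$.
- If $p<1/2$, then $f\ge2^{-K}$. Thus $E\le2^K\le4^Kf\le16f\Gamma$, and the cost is at most $17f\Gamma$.

In every case, the expected cost is at most the expected decrease of the nonnegative potential. Summing over attempts by monotone convergence gives $\mathbb EQ\le2d+3+544\Gamma$. □

## C LOWER BOUNDS FOR GENERAL CLASSES

Both parts of Theorem 5.2 use the class $C_m^d$. Its domain has $d$ blocks of $m\ge2$ points, and a concept $c=(c_1,\dots,c_d)$ has one positive point in each block. A set with one point per block is shattered. Predicting 0 until a block's positive point is seen makes at most $d$ mistakes. So the dimension is exactly $d$.

*Proof of Theorem 5.2(1).* Let $m=36d^2$ and $R=4d$. The mixture scans the blocks in sequence and orders each block uniformly. A response lies in the first block where query and target differ, and an independent fair coin decides whether it is positive. Draw the target uniformly.

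Call a block *open* once a positive point has been returned in it. Call a round *lucky* if its query agrees with the target in the first unopened block. Until a lucky round occurs, no response lies beyond that block. Given the transcript and no lucky round so far, the target's value there is uniform over the values not tried since that block became the first unopened one. A lucky round therefore occurs among the first $R$ with probability at most $R/(m-R)\le1/(2R)$.

Without such a round, acceptance within $R$ rounds requires $d$ positive responses. Let $Z$ be the time of the $d$th head in the sequence of coins. It has mean $2d$ and variance $2d$. Since $(Z-4d)_+\le(Z-2d)^2/(8d)$,
$$\mathbb EQ\ge\mathbb E\min\{Z,R\}-R\cdot\frac1{2R}\ge2d-\frac14-\frac12.$$
Some fixed target costs at least this average. □

*Proof of Theorem 5.2(2).* Put $\ell=\lceil2M/d\rceil$, $t=2^M$, and $m=2^{2(\ell+1)t^\ell}$. Take $q$ from Lemma 4.3. Then $\ln\ln(m^d)=O(M\ell)=O(M^2/d)$.

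The generator applies $G_q$ in the first block where query and target differ. It is 5-local: for five concepts, apply Fact A.1 in each block and concatenate the orders.

Fix a deterministic learner. We choose $c_1,\dots,c_d$ in turn. Given $c_1,\dots,c_{i-1}$, form a tree $\mathcal T_i$ of its first $M$ queries by the following rules.

- A query that differs from $(c_1,\dots,c_{i-1})$ receives either of the two possible responses in the first block where it differs.
- Any other query receives its own point in block $i$, labeled 0.

The tree has fewer than $2^M$ queries. By Lemma 4.3, we can choose $c_i$ so that every query $h$ in it has $h_i\ne c_i$ and $q(h_i,c_i)\le1/\ell$.

Run the learner against $c$ for $M$ rounds. By induction on time, the run stays in $\mathcal T_i$ as long as block $i$ is unopened. Acceptance therefore requires all $d$ blocks to be opened.

In each round, the query determines the block of the response. If that block is unopened, it opens with conditional probability at most $1/\ell$. The expected number of openings is at most $M/\ell\le d/2$. By Markov's inequality, $\Pr[Q\le M]\le1/2$, so $\mathbb EQ\ge M/2$.

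For the last assertion, take $M=\lceil2C+2\rceil d$ and $d=\lfloor\gamma\ln\ln n\rfloor$, with $\gamma=\gamma(C)>0$ small enough that $m^d\le n$. Then $D^{\rm fix}\ge Cd+d$. □

## D OPEN PROBLEMS

**O-1.** Can the factor $\ln\ln\lambda$ be removed from Theorem 5.1? Our seed routine discards the identity of each counterexample, which may carry further randomness.

**O-2.** Does the supremum in Theorem 4.1 have a leading constant, and if so, where in $[1,2]$ does it lie?

**O-3.** Against full order mixtures, is there a deterministic learner with $2d+o(d)$ expected queries, uniformly in the class size?

**O-4.** Is six still the threshold when every query must be version-consistent?
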